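# A Sharp Smoothness Condition for the Suppression of Collective Oscillations by Diversity in Populations of Active Rotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether enough diversity always suppresses the collective oscillations of globally coupled active rotators. We work in the noiseless continuum limit, with a frequency density obtained by dilating a fixed shape. If the derivative of the shape is Dini-continuous in $L^1$, the mean field converges from every initial density once the diversity exceeds a multiple of the coupling strength. This holds for every excitability, mean frequency, phase lag and delay. The Dini condition is sharp. For every other modulus of continuity we construct a unimodal shape for which, without delay or phase lag, the unique stationary state changes stability infinitely often and periodic solutions occur at arbitrarily large diversity. For the uniform distribution without phase lag, the outcome depends on the delay. Large diversity suppresses all oscillations when there is no delay, whereas any positive delay makes them recur indefinitely if the mean frequency is nonzero. The recurrent oscillations are exponentially weak, and we do not establish their stability.

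## I. Introduction

Diversity has two opposite effects on a population of excitable and oscillatory units. A moderate spread of frequencies can make the population fire collectively, while a larger spread dephases the units [2,3]. Klinshov and Franović [1] charted both transitions for active rotators with uniformly distributed frequencies. Each of their scenarios ends in a stationary state at large diversity, and a small delay only displaces the boundaries in their diagrams. The same ending is found for Lorentzian [4,5] and Gaussian [3] frequencies.

For the Kuramoto model, where the excitability parameter $a$ vanishes, this ending is a theorem. Without delay or phase lag, incoherence is linearly stable for any density $g$ with $K\|g\|_\infty<2/\pi$, where $K$ is the coupling strength [6]. The mean field decays from regular initial data if $K\|\hat g\|_{L^1(0,\infty)}<2$ [6,7]. For $a>0$, the studies [1–5] rely on approximations, linearization, simulations or particular densities.

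Here we determine how far the suppression scenario extends in the noiseless continuum limit. We obtain three results.

1. Under a Dini condition on the shape of the distribution, collective oscillations require a coupling at least proportional to the diversity. The bound is global and does not involve the other parameters (Theorem 1).
2. No weaker modulus of continuity gives such a bound, even for unimodal shapes without delay or phase lag (Theorem 2). In particular, Kuramoto's stability criterion has no counterpart for $a>0$, however small its constant is made.
3. For the uniform distribution without phase lag, global suppression holds at zero delay. It fails at every positive delay if the mean frequency is nonzero (Theorem 3).

Several ingredients have precedents. Continuation to complex frequencies is due to Ott and Antonsen [8]. The hyperbolic metric for phase models appears in [9], and the self-consistent treatment of periodic states in [10]. In plasma theory, small steep perturbations of a density are known to change its Hilbert transform greatly [11,12]. In the Kuramoto model a single such perturbation produces a purely reactive response. We combine two of them, one for each sense of rotation, to produce gain.

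Delay-induced windows of instability are known from [13]. The mechanism in the third result is a delayed counterpart of Pikovsky's finding that, for uniform frequencies, the critical coupling vanishes as the phase lag approaches $\pi/2$ [14].

Section II sets up the model and a contraction estimate, and Section III treats stationary states. Section IV proves the lower bound and its sharpness. Section V concerns the uniform distribution and delay, and Section VI concludes. The Appendix constructs the periodic solutions.

## II. The model and its long-time dynamics

We consider the rotators of [1] without noise,

$$\dot\theta_i=\omega_i-a\sin\theta_i-\frac KN\sum_j\sin\big(\theta_i(t)-\theta_j(t-\tau)+\alpha\big),\tag{1}$$

with $a,K>0$ and $\tau\ge0$. The frequencies have density $g(\omega)=\Delta^{-1}G((\omega-\Omega)/\Delta)$. We call the probability density $G$ the *shape* and $\Delta$ the *diversity*.

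As $N\to\infty$, every unit is driven by the field

$$H(t)=a+Ke^{-i\alpha}R(t-\tau),\tag{2}$$

where $R$ is the population average of $e^{i\theta}$. An initial condition consists of a probability density $f_0(\theta,\omega)$ with marginal $g$ and a matching continuous history of $R$ with $|R|\le1$. We assume no smoothness of $f_0$.

The variable $z=e^{i\theta}$ obeys the Ott–Antonsen equation

$$\dot z=i\zeta z+\tfrac12\big(H-\bar Hz^2\big)\tag{3}$$

with $\zeta=\omega$. We also allow $\zeta=x+iy$ with $y>0$. The closed unit disc is forward invariant.

**Lemma 1.** *Let $y,\delta>0$. There is a time $T$, depending only on $y$, $\delta$ and a bound on the fields, with the following property. If $z$ and $z_0$ solve (3) in the closed disc on $[t-T,t]$ with fields $H$ and $H_0$, then $u=(z-z_0)/(1-\bar z_0z)$ satisfies*

$$|u(t)|\le y^{-1}\sup_{[t-T,t]}|H-H_0|+\delta .$$

*Proof.* We have
$$\tfrac{d}{dt}|z|^2=-2y|z|^2+(1-|z|^2)\operatorname{Re}(\bar Hz).$$
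Both solutions therefore enter a fixed smaller disc within a fixed time, and $|u|$ then stays away from 1.

Put $h=H-H_0$, $r=|z_0|$ and $A=\frac12(h-z_0^2\bar h)$. Substituting $z=(u+z_0)/(1+\bar z_0u)$ in (3) gives

$$(1-r^2)\dot u=A-\bar Au^2-y(1+r^2+2\bar z_0u)u+i\varphi u,\tag{4}$$

where $\varphi=x(1+r^2)+2\operatorname{Im}[(H-\dot z_0)\bar z_0]$ is real. Since $|A|\le|h|$ and $1+r^2-2r|u|\ge1-|u|^2$,

$$(1-r^2)\tfrac{d}{dt}|u|\le(1-|u|^2)\big(|h|-y|u|\big).$$

Thus $|u|$ decreases at a definite rate whenever it exceeds the claimed bound. ∎

It follows that for each bounded continuous field $H$ on $\mathbb R$, exactly one solution $z[H](\zeta,t)$ stays in the disc for all times. It is the limit of solutions started in the remote past, so it is analytic in $\zeta$. Its boundary values solve (3) for almost every real $\omega$. For two fields with $\epsilon=\|H-H_0\|_\infty$,

$$|u|\le\min(1,\epsilon/y),\qquad|z[H]-z[H_0]|\le2\min(1,\epsilon/y).\tag{5}$$

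We call $H$ a *complete solution* if

$$H(t)=a+Ke^{-i\alpha}\int g(\omega)\,z[H](\omega,t-\tau)\,d\omega\qquad(t\in\mathbb R).\tag{6}$$

Each complete solution is a state of the population on the Ott–Antonsen manifold. These states also govern all other initial conditions.

**Lemma 2.** *For every initial condition, $H$ is uniformly continuous. Every locally uniform limit $H_\infty$ of translates $H(t_n+\cdot)$ with $t_n\to\infty$ is a complete solution.*

*Proof.* Uniform continuity follows from $|\dot\theta|\le|\omega|+a+K$ and $g\in L^1$.

Let $Z(\zeta,t;w)$ solve (3) with initial value $w$, so that $R(t)=\iint f_0\,Z(\omega,t;e^{i\theta})\,d\theta\,d\omega$. By Lemma 1, $Z(\zeta,t_n+t;w)\to z[H_\infty](\zeta,t)$ for $y>0$. Pointwise convergence of uniformly bounded analytic functions implies weak-$*$ convergence of their boundary values. Hence the $\omega$-integral converges for almost every $\theta$, and dominated convergence in $\theta$ gives (6). ∎

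## III. Stationary states and their stability

A *stationary state* is a constant complete solution $H_*$, with mean field $R_*$. One exists by Brouwer's theorem. After a rotation of the phases we may take $H_*=B>0$, and then

$$z_*=\frac{s+i\zeta}{B},\qquad s=\sqrt{B^2-\zeta^2},\qquad\operatorname{Re}s=y\,\frac{1+|z_*|^2}{1-|z_*|^2}\ge y.\tag{7}$$

Units with $|\omega|<B$ rest at their stable points, as in [1]. Units with $\omega>B$ rotate at frequency $\nu(\omega)=\sqrt{\omega^2-B^2}$. For them $s=-i\nu$ and $z_*=iq$, with $q=(\omega-\nu)/B$. Changing the sign of a real $\omega$ conjugates $s$ and $z_*$.

Let $\alpha=0$, and write $\tilde F(\lambda)=\overline{F(\bar\lambda)}$. Linearization gives the characteristic function $D$ of [5]:

$$J_k=\int\frac{g\,z_*^k}{\lambda+s}\,d\omega,\quad U=1-\tfrac K2e^{-\lambda\tau}J_0,\quad V=\tfrac K2e^{-\lambda\tau}J_2,\quad D=U\tilde U-V\tilde V.\tag{8}$$

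The state is *linearly unstable* if $D$ has a zero with $\operatorname{Re}\lambda>0$. It is *linearly stable* if $|D|$ is bounded below in that half-plane.

Put $R_B=\int gz_*\,d\omega$ and $c=1-KR_B/B$. Stationary states correspond to the roots of $|Bc|=a$. The identities $1+z_*^2=2sz_*/B$ and $\partial_Bz_*=(1-z_*^2)/2s$ give

$$U(0)-V(0)=c,\qquad U(0)+V(0)=\partial_B(Bc).\tag{9}$$

**Lemma 3.** *If $\alpha=0$ and $K\|g\|_\infty<2/(2\pi+1)$, the stationary state is unique.*

*Proof.* By (9), $\partial_B|Bc|^2=2B\big(|U(0)|^2-|V(0)|^2\big)$. Since $\int\operatorname{Re}(1/s)\,d\omega=\pi$ and $\int|z_*^2/s|\,d\omega=\pi+1$,

$$\operatorname{Re}U(0)\ge1-\tfrac\pi2K\|g\|_\infty>\tfrac{\pi+1}2K\|g\|_\infty\ge|V(0)|.$$

So $|Bc|$ is strictly increasing in $B$. ∎

We next move frequency averages into the upper half-plane. Let $P_y$ be the Poisson kernel and $g_y=P_y*g$. Let $F$ be bounded and analytic, with $|F|\le C/y$. The function $\Phi(y)=\int g(x)F(x+2iy)\,dx$ satisfies
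$$\Phi''(y)=-4\int g_y''(x)F(x+iy)\,dx,$$
and both $\Phi$ and $y\Phi'$ vanish at infinity. Taylor's formula gives

$$\int gF\,d\omega=-4\int_0^\infty y\int g_y''(x)F(x+iy)\,dx\,dy\tag{10}$$

whenever the right side converges absolutely. Define

$$\mathcal N(g)=\int_0^\infty\|g_y''\|_{L^1}\,dy=\frac{\mathcal N(G)}{\Delta}.\tag{11}$$

If $\mathcal N(g)<\infty$, then (7) and (10) show that $J_k$ is continuous in $(\lambda,B)$ up to the imaginary axis, and

$$|J_k|\le4\mathcal N(g)\qquad(\operatorname{Re}\lambda\ge0).\tag{12}$$

These statements also apply to signed functions $g$.

The following version of the Hopf theorem is proved in the Appendix.

**Proposition 4.** *Let $\alpha=0$. Suppose that $a$, $K$, a stationary state and a frequency $\nu>0$ depend continuously on a point of a closed rectangle $\mathcal Q$. Assume one of the following throughout $\mathcal Q$.*

*(i) The density is fixed, and $g=g_1+g_2$ with $g_1\in C_c^\infty$ and $g_2\in L^1$ compactly supported in $(-B,B)$.*

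*(ii) The density is uniform on a continuously varying interval $[\omega_1,\omega_2]$, and $0<\omega_j^2-B^2<\nu^2$ for $j=1,2$.*

*Suppose that on $\mathcal Q$ we have $\tilde U(i\nu)\ne0$ and $D(ik\nu)\ne0$ for $k=0,2,3,\dots$. Suppose also that $D(i\nu)$ does not vanish on $\partial\mathcal Q$ and has nonzero winding number there. Then some point of $\mathcal Q$ has a nonconstant $2\pi/\nu$-periodic complete solution.*

## IV. Suppression and recurrence of the collective mode

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\varpi$ on $[0,\infty)$ with $\varpi(0)=0$. It is *Dini* if $\int_0^1\varpi(x)x^{-1}dx<\infty$. A shape *has modulus* $\varpi$ if $G\in W^{1,1}$ and

$$\|G'(\cdot+x)-G'\|_{L^1}\le C\varpi(|x|).$$

Gaussian, Lorentzian and triangular shapes have modulus $\varpi(x)=x$.

### A. A lower bound on the coupling

**Theorem 1.** *The following hold for all $a,\alpha,\tau$ and $\Omega$.*

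*(a) If $\Delta>8K\mathcal N(G)$, the stationary state is the only complete solution, and $R(t)\to R_*$ from every initial condition. Every shape with a Dini modulus has $\mathcal N(G)<\infty$.*

*(b) If $G$ has finite total variation $v$ and $\Delta\ge2Kv$, every complete solution and every solution of the initial value problem satisfies*

$$\limsup_{t\to\infty}|R(t)-R_*|\le\frac{\Delta}{Kv}\exp\Big(2-\frac{\Delta}{8Kv}\Big).$$

*Proof.* By Lemma 2 it suffices to bound $\epsilon=\|H-H_*\|_\infty$ for complete solutions. Equations (5), (6) and (10) give

$$\epsilon\le8K\int_0^\infty\|g_y''\|_{L^1}\min(y,\epsilon)\,dy.\tag{13}$$

Thus $\epsilon\le8K\mathcal N(g)\,\epsilon$, which proves the first claim.

Suppose that $G$ has modulus $\varpi$. Since $\int P_y'=0$ and $\varpi$ is concave,

$$\|G_y''\|_{L^1}\le C\int|P_y'(x)|\,\varpi(|x|)\,dx\le C\varpi(y)/y.$$

Also $\|G_y''\|_{L^1}\le\|P_y''\|_{L^1}\le y^{-2}$. Together these bounds give $\mathcal N(G)<\infty$ for Dini $\varpi$.

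For (b), put $v'=v/\Delta$. Then $\|g_y''\|_{L^1}\le\min(v'/y,\,y^{-2})$ and $\epsilon\le2K\le1/v'$. If $\epsilon>0$, (13) becomes $1\le8Kv'\big(2-\ln(v'\epsilon)\big)$, which is the stated bound. ∎

The linear dependence on $K$ in (a) is optimal, since Lorentzian populations can oscillate for half-widths up to $K/2$ [4].

### B. Sharpness of the smoothness condition

**Theorem 2.** *Let $a,K>0$ and $\alpha=\tau=\Omega=0$. Let $\varpi$ be any modulus that is not Dini. There is a compactly supported unimodal shape with zero mean and modulus $\varpi$, smooth away from the origin, with the following properties. The stationary state is unique for all large $\Delta$, and each of these occurs at arbitrarily large $\Delta$:*

- *the stationary state is linearly unstable;*
- *the stationary state is linearly stable;*
- *there is a nonconstant periodic complete solution.*

The construction places small steep steps at two opposite frequencies $\pm x_0$, just outside the interval of resting units. The two groups resonate at the same frequency, and their reactive responses have opposite signs. Because $a>0$, they act on the mean field with opposite phase shifts. The two responses then add up to a real gain.

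*Proof.* Measuring time in units of $1/\Delta$ replaces $g$ by $G$ and $(K,a)$ by $(\kappa,\kappa a/K)$, where $\kappa=K/\Delta$. We use $b=B/\Delta$ as the parameter.

For small $b$ we have $|R_b|<a/K$. The stationarity condition $|b-\kappa R_b|=\kappa a/K$ then has exactly one positive root $\kappa(b)$. It depends smoothly on $R_b$, and $\kappa(b)\sim Kb/a$. Thus $b\to0$ corresponds to $\Delta\to\infty$.

*Step 1: the initial shape.* We start from a smooth, compactly supported, unimodal $G$ with zero mean such that

$$G'>0\ \text{ on }[-\tfrac12,\tfrac12],\qquad I(G):=\mathrm{p.v.}\!\int\frac{G(x)}x\,dx<0.$$

To obtain one, take the uniform density on $[-2,1]$, for which $I=-\frac13\ln2$. Mix it with weight $1/(L-1)$ of the uniform density on $[-2,L]$. The mean is then zero, and $I<0$ for large $L$. Smooth the jumps, add a small smooth hump that increases on $[-\frac12,\frac12]$ and peaks at $\frac34$, and readjust the weights.

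Fix $\beta_0,\beta_1,\beta_2\in C_c^\infty(\frac14,\frac12)$ with $\int x^l\beta_k=\delta_{kl}$ for $l\le2$. For $|\xi|<\frac14$, let $\Theta_\xi$ be the compactly supported function with

$$\Theta_\xi'=\delta_\xi-\textstyle\sum_k\xi^k\beta_k.$$

It has a unit upward jump at $\xi$, zero integral and zero first moment.

*Step 2: steep profiles.* There are smooth even functions $\psi_j\ge0$, nonincreasing in $|x|$ and supported in $|x|<1/j$, such that

$$\int\psi_j\ln\frac1{|x|}\,dx=1,\qquad\|\psi_j(\cdot+x)-\psi_j\|_{L^1}\le\frac{\varpi(|x|)}j.$$

Indeed, the function $\min(\varpi'(|x|),L)$, restricted to $|x|<1/2j$, has $L^1$-modulus at most $4\varpi$. Its logarithmic integral tends to infinity with $L$, because $\varpi$ is not Dini. Mollify it with a narrow even unimodal kernel and normalize. Note that $\int\psi_j\le1/\ln j\to0$.

*Step 3: the perturbed characteristic function.* Choose $b_1$ so small that $\kappa\mathcal N(G)<1/32$. By (12), $|U-1|$ and $|V|$ are then at most $1/8$ for $b$ near $b_1$. In particular $|D|\ge3/4$, $D(0)>0$ and $\operatorname{Re}c>0$.

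The odd function $\operatorname{Im}z_*/b$ is bounded by $1/|x|$ and tends to $1/2x$ as $b\to0$. Hence $\operatorname{Im}R_b/b\to I(G)/2<0$, and we may also assume $\operatorname{Im}c>0$ at $b_1$.

Take $x_0$ slightly larger than $b_1$, and put $\nu_b=\sqrt{x_0^2-b^2}$ and $\nu_*=\nu_{b_1}$. Define $b_2$ by $\nu_{b_2}=\frac34\nu_*$, and let $b\in[b_1,b_2]$. For $t=(t_+,t_-)$ in a bounded subset of the positive quadrant, set

$$G_t=G+\frac{2x_0}{\kappa(b_1)\nu_*}\int\psi_j(x)\big(t_+\Theta_{x_0+x}+t_-\Theta_{-x_0+x}\big)\,dx.$$

For large $j$ this is again a shape of the kind in Step 1.

For $\xi$ near $x_0$, split $\Theta_\xi$ into a smooth part and a part supported near $x_0$. The smooth part is controlled by (12). In the other part, use $\nu$ as the integration variable and integrate by parts. This gives, uniformly in $\operatorname{Re}\lambda>0$,

$$\int\frac{\Theta_\xi\,z_*^k}{\lambda+s}\,dx=i\,\frac{\nu(\xi)}{\xi}\,z_*(\xi)^k\ln^+\frac1{|\lambda-i\nu(\xi)|}+O(1).\tag{14}$$

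The step at $-\xi$ contributes the same expression to $\tilde J_k$ with the opposite sign, because it is a downward step as a function of $|x|$. Define

$$\phi(\lambda)=\int\psi_j(x)\ln^+\frac{1}{|\lambda-i\nu(x_0+x)|}\,dx,\qquad T_\pm=t_\pm\,\frac{\kappa(b)\nu_b}{\kappa(b_1)\nu_*}\,\phi(\lambda).$$

We have $0\le\phi\le1$, since $\nu'\ge1$ and a convolution of even unimodal functions peaks at the origin. As $j\to\infty$, we have $\phi(i\nu_b)\to1$, while $\phi\to0$ uniformly outside

$$\mathcal W_b=\{|\lambda-i\nu_b|<\nu_*/20\}.$$

By conjugation symmetry it suffices to consider $\operatorname{Im}\lambda\ge0$. There (14) shows that the characteristic function of $G_t$ is

$$D_t=(U-iT_+)(\tilde U+iT_-)-(V-iq^2T_+)(\tilde V+iq^2T_-)+o(1).\tag{15}$$

Here $U$ and $V$ belong to $G$, and $q=q(x_0)$. The error tends to zero as $j\to\infty$, uniformly in $\lambda$, $b$ and $t$, and so does its $t$-derivative. It includes the change of $\kappa(b)$, which is $O(\int\psi_j)$.

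As $x_0\downarrow b_1$, the set $\mathcal W_b$ shrinks to $0$ and $q\to1$. By (9), the main term of (15) on $\mathcal W_b$ tends to

$$\mathcal D(T)=D(0)-\operatorname{Im}c\,(T_++T_-)-i\operatorname{Re}c\,(T_+-T_-).\tag{16}$$

This is an invertible affine map from $\mathbb R^2$ to $\mathbb C$. It vanishes at $T_+=T_-=T_*$, where $T_*=D(0)/(2\operatorname{Im}c)$ is positive.

*Step 4: one change of stability.* Restrict $t$ to the disc of radius $T_*/10$ about $(T_*,T_*)$. Take $x_0$ close to $b_1$, and then $j$ large. We claim that $t$ can be chosen so that the following hold in the quadrant $\operatorname{Re}\lambda,\operatorname{Im}\lambda\ge0$.

- (P1) For every $b\in[b_1,b_2]$, $|D_t|\ge1/2$ outside $\mathcal W_b$. The perturbed $\tilde U$ has real part at least $1/2$ everywhere.
- (P2) At $b=b_2$, $|D_t|$ is bounded below.
- (P3) At $b=b_1$, $D_t$ has a zero with $\operatorname{Re}\lambda>0$ and no zero on the imaginary axis.

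Property (P1) follows from (15) and the fact that $T_\pm$ are real. At $b_2$ we have $T_\pm\le0.9\,T_*$, so $\operatorname{Re}\mathcal D\ge D(0)/10$. This gives (P2).

For (P3), pick $\lambda_j\in\mathcal W_{b_1}$ with positive real part and $\phi(\lambda_j)\to1$. The map $t\mapsto D_t(\lambda_j)$ is uniformly close to $\mathcal D$, so it vanishes at an interior point of the disc. A zero in the open half-plane persists for all nearby $t$.

At a zero on the imaginary axis, (16) forces $\phi\ge1/2$, so $\partial_tD_t$ is invertible there. Moreover, $D_t(i\nu)$ is $C^1$ in $\nu$ near $\nu_*$, because $G_t$ is smooth. By the implicit function theorem, the values of $t$ with an imaginary zero lie on countably many $C^1$ arcs. We choose a nearby $t$ off these arcs.

*Step 5: iteration.* Repeat Steps 3 and 4 with $G_t$ in place of $G$ and a much smaller $b_1$. At the $n$th stage, take $j$ so large that the perturbation has $W^{1,1}$ norm at most $2^{-n}$, and its derivative has $L^1$-modulus at most $2^{-n}\varpi$. The limit is a unimodal shape with zero mean and modulus $\varpi$, smooth away from $0$.

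For an earlier stage, a later perturbation is the sum of two parts. One is small in $L^1$ and supported in $|x|\le b_1/2$, where $s$ is bounded below. The other is small in $C^\infty$. It therefore changes the characteristic function of that stage by an arbitrarily small amount, uniformly in $\lambda$ and $b$. We can thus keep (P1)–(P3) at every stage of the limiting shape, with $1/4$ in place of $1/2$. Together with Lemma 3, this proves all the claims on stationary states.

Finally, consider the half-disc of radius $0.2\nu_*$ about $0.9i\nu_*$ in the right half-plane. By (P1), $D$ does not vanish on its curved boundary for any $b\in[b_1,b_2]$. By (P2) and (P3), it contains zeros at $b_1$ and none at $b_2$. The argument principle shows that $D(i\nu)$ has nonzero winding number around
$$\mathcal Q=[0.7\nu_*,1.1\nu_*]\times[b_1,b_2].$$
The remaining hypotheses of Proposition 4(i) follow from (P1). So each stage yields a periodic solution. ∎

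Stopping after one stage gives, for any $a,K>0$, smooth unimodal densities of arbitrarily small height whose unique stationary state is unstable.

## V. Uniform frequencies and the impact of a small delay

The uniform shape used in [1] is discontinuous, so Theorem 1(a) does not apply to it.

**Theorem 3.** *Let $g$ be uniform on $[\Omega-\Delta/2,\Omega+\Delta/2]$ and let $\alpha=0$. Fix $a$, $K$ and $\Omega$.*

*(a) If $\tau=0$, then for all sufficiently large $\Delta$ the stationary state is the only complete solution, and $R(t)\to R_*$ from every initial condition.*

*(b) If $\tau>0$ and $\Omega\ne0$, put*
$$\Delta_n=\frac{(4n+3)\pi}{\tau}-2|\Omega|.$$
*For every large $n$, within $O(1/n)$ of $\Delta_n$, there is an interval of $\Delta$ on which the unique stationary state is linearly unstable. Within the same distance there is a value of $\Delta$ with a nonconstant periodic complete solution. Linear stability also occurs at arbitrarily large $\Delta$.*

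The constants below may depend on $a,K,\Omega$ and $\tau$. By Lemma 3, the stationary state is unique for large $\Delta$, and hence continuous in $\Delta$. Put

$$\omega_{1,2}=\Omega\mp\tfrac\Delta2,\qquad\nu_j=\sqrt{\omega_j^2-B^2},\qquad\gamma=\frac K{2\Delta},\qquad\ell(\lambda)=i\ln\frac{\lambda-i\nu_2}{\lambda+i\nu_1}.$$

In the right half-plane, $0\le\operatorname{Re}\ell\le\pi$.

For the Laplace transform $m$ of a measure on $[0,\infty)$, let $\|m\|_W$ be the total variation of that measure. This norm bounds $|m|$ in the right half-plane. It also bounds the operator $m(\partial_t+\epsilon)$ on bounded functions, for every $\epsilon\ge0$.

We first show that

$$\Delta J_0=(1+m_0)\ell+n_0,\qquad\Delta J_2=m_2\ell+n_2,\qquad\|m_k\|_W+\|n_k\|_W=O(\Delta^{-2}).\tag{17}$$

Deform $[\omega_1,\omega_2]$ into the arc $\Gamma$ along which $s$ describes the right half-circle from $i\nu_1$ to $-i\nu_2$. On $\Gamma$,
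$$d\zeta=(i+\chi_0)\,ds,\qquad z_*^2\,d\zeta=\chi_2\,ds,$$
with $\chi_k=O(\Delta^{-2})$ and $\chi_k'=O(\Delta^{-3})$. The term $i\,ds$ gives $\ell$.

Interpolate $\chi_k$ at the two endpoints by $\mu+\mu'\Delta/(\Delta-s)$, where $\mu,\mu'=O(\Delta^{-2})$. By partial fractions, the interpolant contributes

$$-i\Big(\mu+\frac{\mu'\Delta}{\lambda+\Delta}\Big)\ell+\frac{\mu'\Delta}{\lambda+\Delta}\int_\Gamma\frac{ds}{\Delta-s}.$$

The remainder of $\chi_k$ is $O(\Delta^{-3}\operatorname{Re}s)$, and $\|(\lambda+s)^{-1}\|_W=1/\operatorname{Re}s$. This proves (17).

### A. Suppression without delay

Let $H=B+h$ be a complete solution, and suppose that $\epsilon=\|h\|_\infty>0$. Take $z_0=z_*$ in (4). Using (5), we obtain

$$(\partial_t+s)\big[(1-r^2)u\big]=A+O(\epsilon^2/y).$$

On $\Gamma$ we have $r\le1/2$, so $z[H]-z_*=(1-r^2)u+O(|u|^2)$. Replacing $(\partial_t+s)^{-1}A$ by $(\partial_t+\epsilon+s)^{-1}A$ costs $O(\epsilon^2/y^2)$. The latter function and $z[H]-z_*$ are both bounded. Therefore

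$$z[H]-z_*=(\partial_t+\epsilon+s)^{-1}A+O\big(\min(1,\epsilon^2/y^2)\big).$$

The error integrates to $O(\epsilon)$ along $\Gamma$. Equations (6) and (17) now give

$$(1-\gamma\ell)h=\gamma\ell\,(m_0h-m_2\bar h)+O(\epsilon/\Delta),\tag{18}$$

with all symbols evaluated at $\partial_t+\epsilon$.

We use Hardy's inequality in the following form [15]. If $F$ is analytic in the right half-plane, vanishes at infinity, and satisfies $\int|F'|\le C$ along every vertical line, then $\|F\|_W\le C/2$.

Apply it to $F=(1-\gamma\ell)^{-1}-1=\gamma\ell/(1-\gamma\ell)$, with $\gamma\pi\le1/2$. The level sets of $\operatorname{Re}\ell$ and $\operatorname{Im}\ell$ are arcs of circles or a horizontal line. Each of these functions therefore takes any value at most twice on a vertical line, and

$$\int|F'|\le\int\frac{\gamma\,(|d\operatorname{Re}\ell|+|d\operatorname{Im}\ell|)}{\frac14+\gamma^2(\operatorname{Im}\ell)^2}\le8\pi\gamma+4\pi.$$

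So $\|F\|_W$ is bounded uniformly in $\Delta$. Inverting $1-\gamma\ell$ in (18) gives $\epsilon\le C\epsilon/\Delta$, which is impossible for large $\Delta$. Lemma 2 completes the proof of (a). ∎

### B. Recurrence with delay

By reflection we may take $\Omega>0$. Define the continuous function $\sigma(\Delta)$ by

$$\nu_2\tau=\tfrac{3\pi}2+2\pi n+\gamma\sigma.$$

Since $\nu_2=\Omega+\Delta/2+O(1/\Delta)$, the function $\sigma$ takes every value in $[-2,2]$, and does so only at $\Delta=\Delta_n+O(1/n)$. For $|w|\le3$ and $0\le\operatorname{Im}w\le\pi$, put

$$\lambda=i\nu_2+i\Delta\exp(-1/\gamma-w).$$

Then $\operatorname{Re}\lambda>0$ exactly when $0<\operatorname{Im}w<\pi$, and $\ell=-i(1/\gamma+w)+O(\Delta^{-2})$. By (17),

$$U=1-(1+\gamma w)e^{-i\gamma\sigma}+O(\Delta^{-2}),\qquad V,\tilde V=O(\Delta^{-2}).$$

Since $\nu_2-\nu_1\to2\Omega>0$, we have $\tilde\ell=O(\ln\Delta)$ and hence $\tilde U=1+o(1)$. Thus

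$$D/\gamma=i\sigma-w+o(1).\tag{19}$$

For $\sigma$ near $\pi/2$, Rouché's theorem gives a zero near $w=i\pi/2$. This proves the instability.

Next take $w\in[-1,1]$, so that $\lambda=i\nu$ with $\nu>\nu_2$. Take an interval of $\Delta$ along which $\sigma$ passes from $-1$ to $1$ without leaving $[-1,1]$. By (19), $D$ has winding number $\pm1$ around the resulting rectangle. For $k\ne\pm1$ we have $\ell(ik\nu)=O(1)$, so $D(ik\nu)=1+O(1/\Delta)$. Proposition 4(ii) gives the periodic solution.

Finally, choose $\Delta$ so that $\nu_1\tau$ and $\nu_2\tau$ are both at distance at least 1 from $\frac{3\pi}2+2\pi\mathbb Z$. Arbitrarily large such values exist, because $\nu_2-\nu_1$ converges.

If $\gamma|\ell|>1/2$, then $\lambda$ is exponentially close to $i\nu_2$ or to $-i\nu_1$. In these cases $e^{-\lambda\tau}\ell/|\ell|$ is close to $-ie^{-i\nu_2\tau}$ or $ie^{i\nu_1\tau}$, and both numbers stay away from 1. Hence, for some constant $c_0>0$,
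$$|1-\gamma e^{-\lambda\tau}\ell|\ge c_0(1+\gamma|\ell|)$$
throughout the right half-plane. By (17), $|U|$ is bounded below and $|V/U|=O(\Delta^{-2})$. So $|D|$ is bounded below, which completes the proof of (b). ∎

## VI. Summary and conclusion

In the noiseless continuum limit, the Dini condition describes exactly which moduli of continuity guarantee that diversity suppresses the collective mode. When it holds, suppression is global once $\Delta>8K\mathcal N(G)$, whatever the other parameters. When it fails, a unimodal population with attractive instantaneous coupling can lose and regain stability infinitely often. Kuramoto's criterion excludes this instability at $a=0$, so it is caused by excitability.

For uniform frequencies without phase lag, Theorem 3 proves that the delay-free scenarios of [1] end in a globally attracting mean field. It also shows that, for nonzero mean frequency, their robustness to small delay cannot hold uniformly in the diversity. The new windows lie at $\Delta$ of order $1/\tau$ and beyond, so they do not conflict with the bounded diagrams in [1].

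By Theorem 1(b), the recurrent oscillations in both constructions are exponentially small in $\Delta/K$. We have not determined whether the periodic solutions are stable. The shape in Theorem 2 is asymmetric, and we leave open whether a symmetric unimodal shape can fail in the same way without delay.

## Appendix: Construction of the periodic solutions

We prove Proposition 4. Let $\mathcal C$ be the space of continuous $2\pi$-periodic complex functions, and write $H=B+h(\nu t)$ with $h\in\mathcal C$. By uniqueness, $v=z[H]-z_*$ is periodic. It solves

$$(\nu\partial+s)v=\tfrac12(h-z_*^2\bar h)-z_*\bar hv-\tfrac12(B+\bar h)v^2.\tag{A1}$$

Let $v_1$ be the periodic solution obtained by dropping the last two terms. We claim that the average of $v-v_1$ has a Lipschitz constant on $\|h\|\le\rho$ that tends to zero with $\rho$, uniformly on $\mathcal Q$.

For the part $g_1$, we define the averages by (10). By (5), (7) and (A1), the Lipschitz constant of $v-v_1$ at height $y$ is at most

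$$\min\big(3/y,\;C\rho(y^{-2}+y^{-3})\big).$$

Since $\mathcal N(g_1)<\infty$, dominated convergence proves the claim for this part.

For $g_2$, we integrate over its support. For the uniform density, we integrate along an arc in the upper half-plane from $\omega_1$ to $\omega_2$. On either compact set $s\notin i\nu\mathbb Z$, so $(\nu\partial+s)^{-1}$ is uniformly bounded nearby. The implicit function theorem gives a small solution of (A1) there, smooth in $h$ and continuous in $\zeta$. For $y>0$ it equals $v$, by continuation along the segment from $0$ to $h$. It therefore also gives the boundary values of $v$, and the claim follows.

Equation (6) now reads $h=\mathcal Lh+\mathcal R(h)$, where $\mathcal R(0)=0$ and $\mathcal R$ has Lipschitz constant $o(1)$ near zero. The real-linear operator $\mathcal L$ is a norm-convergent integral of delayed resolvents. It is thus compact, and it depends continuously on the point of $\mathcal Q$. In Fourier coefficients,

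$$(h-\mathcal Lh)_k=U(ik\nu)h_k+V(ik\nu)\overline{h_{-k}}.$$

Let $\Pi$ remove the coefficient with $k=1$. The conditions $\tilde U(i\nu)\ne0$ and $D(ik\nu)\ne0$ for $k\ne\pm1$ make $\Pi(I-\mathcal L)$ injective on $\Pi\mathcal C$. By the Fredholm alternative it is invertible, uniformly on $\mathcal Q$.

Fix $h_1=\rho$ with $\rho>0$ small. The contraction principle solves the $\Pi$-component of the equation. The solution is continuous on $\mathcal Q$, has norm $O(\rho)$, and satisfies
$$\overline{h_{-1}}=-\rho\,\tilde V(i\nu)/\tilde U(i\nu)+o(\rho).$$
After division by $\rho$, the remaining equation is

$$D(i\nu)/\tilde U(i\nu)+o(1)=0.$$

Since $\tilde U(i\nu)\ne0$ on $\mathcal Q$, the left side has nonzero winding number around $\partial\mathcal Q$ for small $\rho$. It therefore vanishes at some point of $\mathcal Q$. The resulting periodic solution is nonconstant because $h_1\ne0$. ∎
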